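\documentclass[preprint]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\numberwithin{equation}{section}
\journal{arXiv}

\begin{document}

\begin{frontmatter}

\title{A short proof of small-time approximate controllability of phases for the complex Ginzburg--Landau equation on the torus with bilinear control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short, self-contained proof of a theorem of Zeng and Zhang on the complex Ginzburg--Landau equation on $\TT^d$ with diffusion coefficient $1+i\nu$ and nonlinearity $|\psi|^{2\sigma}\psi$, where $\sigma\geq1$ is an integer. If the bilinear control acts through $2d+1$ specified Fourier modes, including the constant one, and has coefficient $1-i\nu$, then every $\psi_0\in H^s$, $s>d/2$, can be steered arbitrarily fast and arbitrarily close to $e^{(1-i\nu)\theta}\psi_0$, for every real $\theta\in H^s$. One explicit change of unknown reduces the problem to the linear equation. The linear problem is then solved with a Gaussian integral and a trigonometric identity. No energy estimate is needed.
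\end{abstract}

\end{frontmatter}

\section{Introduction}

\subsection{Model and controllability concepts}

The complex Ginzburg--Landau (CGL) equation describes the slowly varying amplitude of a pattern near the onset of an instability. We study it on $\TT^d=\R^d/2\pi\Z^d$ with a bilinear control:
\begin{equation}\label{cgl}
\left\{\begin{aligned}
\partial_t\psi&=V\psi+(1+i\nu)\Delta\psi-(1+i\mu)|\psi|^{2\sigma}\psi+(1+iR)\langle u(t),Q(x)\rangle\psi,\\
\psi(0)&=\psi_0 .
\end{aligned}\right.
\end{equation}
The integers $d,\sigma,q\geq1$, the numbers $V\geq0$ and $\nu,\mu\in\R$, and the field $Q\in C^\infty(\TT^d;\R^q)$ are fixed. The control consists of the $\R^q$-valued function $u$ and the real number $R$. The state space is $H^s=H^s(\TT^d;\CC)$, where $s>d/2$ is a fixed real number.

Zeng and Zhang \cite{ZZ} considered two properties of \eqref{cgl}. \emph{Small-time approximate null-controllability} means that, from any initial state, every neighbourhood of $0$ can be reached at any prescribed positive time. \emph{Small-time approximate controllability of phases} means that, from any $\psi_0$ and for any smooth real $\theta$, every neighbourhood of $e^{(1-i\nu)\theta}\psi_0$ can be reached by a smooth control before any prescribed positive time.

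\subsection{Notation}

The following notation and standard facts are used throughout.
\begin{itemize}
\item $J_T=[0,T]$. The real-valued elements of $H^s$ form the space $H^s_\R$. The constant function $1$ is denoted by $\mathbf 1$, and $e_1,\dots,e_d$ is the standard basis of $\R^d$.

\item $H^s$ is a Banach algebra embedded in $C(\TT^d)$. We multiply its usual norm by a constant so that $\|fg\|_s\leq\|f\|_s\|g\|_s$. The map $f\mapsto e^f$ is continuous on $H^s$, and $\|e^fg\|_s\leq e^{\|f\|_s}\|g\|_s$. Translations form a strongly continuous group of isometries. A function is identified with the operator of multiplication by it.

\item We set
\[
a=1+i\nu,\quad c=1+iR,\quad L=V+a\Delta,\quad N(f)=-(1+i\mu)|f|^{2\sigma}f .
\]
Being a polynomial in $f$ and $\bar f$, the map $N$ is Lipschitz on bounded subsets of $H^s$.

\item $S(t)=e^{tL}$ is the Fourier multiplier with symbol $e^{(V-a|k|^2)t}$. It is a strongly continuous semigroup on $H^s$, and $\|S(t)\|\leq e^{Vt}$.

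\item A solution on $J_T$ is a mild solution in $C(J_T;H^s)$. Equivalently, it is an element of this space whose Fourier coefficients satisfy the corresponding ordinary differential equations. In particular, solutions can be concatenated, rescaled in time, and multiplied by smooth functions of $t$ according to the usual rules.

\item $\cH=\operatorname{span}_\R\{Q_1,\dots,Q_q\}$. Each $h\in C^\infty(J_T;\cH)$ equals $\langle u,Q\rangle$ for some $u\in C^\infty(J_T;\R^q)$, so we also call $h$ a control.
\end{itemize}

\subsection{Main results}

Let $K=\{e_1,\dots,e_{d-1},(1,\dots,1)\}\subset\Z^d$. The hypothesis on $Q$ is
\begin{equation}\label{hyp}
\mathbf 1\in\cH,\qquad \cos\langle k,x\rangle,\ \sin\langle k,x\rangle\in\cH\quad\text{for all }k\in K .
\end{equation}

\begin{theorem}\label{thm:null}
Suppose that $\mathbf 1\in\cH$, as is the case under \eqref{hyp}. Let $s>d/2$, $R\in\R$, $\psi_0\in H^s$ and $\varepsilon,T>0$. There is $u\in C^\infty(J_T;\R^q)$ for which \eqref{cgl} has a unique solution $\psi\in C(J_T;H^s)$, and $\|\psi(T)\|_s<\varepsilon$.
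\end{theorem}

\begin{theorem}\label{thm:main}
Suppose that \eqref{hyp} holds, and take $R=-\nu$. Let $s>d/2$, $\psi_0\in H^s$, $\theta\in H^s_\R$ and $\varepsilon,\mathcal T>0$. There are $T\in(0,\mathcal T)$ and $u\in C^\infty(J_T;\R^q)$ for which \eqref{cgl} has a unique solution $\psi\in C(J_T;H^s)$, and
\[
\|\psi(T)-e^{(1-i\nu)\theta}\psi_0\|_s<\varepsilon .
\]
\end{theorem}

\begin{remark}
These statements contain Theorems~1.1 and 1.2 of \cite{ZZ}, in which $s$ is an integer and $\theta$ is smooth. The version for general saturating fields, \cite[Theorem~3.2]{ZZ}, is contained in Theorem~\ref{thm:general} below. The contribution of this paper is the proof; the slightly wider range of $s$ and $\theta$ is a by-product.
\end{remark}

\subsection{Methodology}

The proof in \cite{ZZ} keeps the nonlinearity at every stage. It first develops a local existence and stability theory. It then finds the small-time limit of a conjugated nonlinear flow, by means of $H^s$ energy estimates, regularised initial data and a continuation argument. Nonlinear trajectories are concatenated inductively, the control is smoothed, and the density of the phases so obtained is quoted from \cite{DN}. Three observations shorten this route.

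First, \emph{the nonlinearity can be removed at the outset}. Adding $\lambda(2t-T)$ to the control and writing
\begin{equation}\label{gauge}
\psi(t)=e^{-c\lambda t(T-t)}v(t)
\end{equation}
gives back the original equation for $v$, with the nonlinear term multiplied by $e^{-2\sigma\lambda t(T-t)}$. This factor disappears as $\lambda\to\infty$, while $\psi=v$ at $t=0$ and at $t=T$. So \eqref{cgl} approximately reaches whatever the linear equation reaches.

Second, \emph{the conjugated linear flow is an explicit Gaussian integral}. Its limit follows from dominated convergence, directly in $H^s$.

Third, \emph{saturation follows from one identity}, the formula for $|\nabla f|^2$ when $f$ is a sum of two complex exponentials. It produces every frequency with positive coordinates, and then every difference of two such frequencies, which is all of $\Z^d$.

The only well-posedness theory required is one contraction argument, which we give in full.

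\subsection{Related literature}

Enlarging a closed cone of attainable directions is a classical device of geometric control \cite{JK}. Agrachev and Sarychev \cite{AS05,AS06} introduced saturation for PDEs with additive controls. Its bilinear form is due to Duca and Nersesyan \cite{DN}, who treated the nonlinear Schr\"odinger equation. From them come the conjugation that generates $|\nabla\varphi|^2$, the set $K$, and the rule that non-orthogonal frequencies may be added. Duca, Pozzoli and Urbani \cite{DPU} adapted the method to the nonlinear heat equation, and Zeng and Zhang \cite{ZZ} to \eqref{cgl}. These three papers obtain the conjugated limit by energy estimates, as does the recent work \cite{Ner} for a different scaling. We keep their saturation scheme, but apply it only to the linear equation.

The use of a strongly closed semigroup of reachable operators is taken from the work of Beauchard and Pozzoli on linear Schr\"odinger equations in $L^2$ \cite[Lemma~6 and Section~4]{BP}. They also compute the limit of a conjugated translation by dominated convergence. Cones and complex exponentials are used in the saturation argument of Buffe, Duca and Parada \cite{BDP} on compact manifolds.

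Changing the size of a solution by a constant control is not new either. Khapalov uses it in \cite{Kh20}, and controls superlinear parabolic equations by successive static multiplicative controls in \cite{Kh02}. The closest precursor of \eqref{gauge} is found in \cite{DPU,ZZ}, where a constant is added to $\varphi$ at each inductive step to keep the nonlinear term bounded. Here the constant mode is used once, on the whole time interval, to eliminate that term.

None of these results is invoked in the proofs below.

\subsection{Organization}

Section~\ref{sec:aux} contains the contraction argument and the Gaussian limit. Section~\ref{sec:control} reduces \eqref{cgl} to the linear equation, proves controllability for saturating fields, and checks that \eqref{hyp} implies saturation. Section~\ref{sec:end} comments on the scope of the method.

\section{Two auxiliary propositions}\label{sec:aux}

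\subsection{Well-posedness near the linear equation}

Fix $T>0$, $g\in C(J_T;H^s)$ and $\psi_0\in H^s$. For $\alpha\in[0,1]$ and $\beta\in C(J_T;\R)$, consider
\begin{equation}\label{family}
\partial_tv=\alpha Lv+g(t)v+\beta(t)N(v),\qquad v(0)=\psi_0 .
\end{equation}

\begin{proposition}\label{prop:wp}
\textup{(i)} Problem \eqref{family} has at most one solution on $J_T$. For $\beta=0$ it has a solution $w_\alpha$, and $\psi_0\mapsto w_\alpha(T)$ is a bounded linear operator on $H^s$.

\textup{(ii)} Let $\alpha_n\to\alpha$ in $[0,1]$ and $\|\beta_n\|_{L^1(J_T)}\to0$. For large $n$, problem \eqref{family} with parameters $(\alpha_n,\beta_n)$ has a solution $v_n$ on $J_T$, and $v_n\to w_\alpha$ in $C(J_T;H^s)$.
\end{proposition}

\begin{proof}
The solutions are the fixed points in $C(J_T;H^s)$ of
\[
\Phi_{\alpha,\beta}(v)(t)=S(\alpha t)\psi_0+\int_0^tS(\alpha(t-r))\bigl[gv+\beta N(v)\bigr](r)\dd r .
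\]

(i) Uniqueness follows from Gronwall's inequality, since $N$ is Lipschitz on bounded sets. We use the classical weighted norm
\[
\|v\|_*=\max_{t\in J_T}e^{-\gamma t}\|v(t)\|_s,\qquad \gamma=1+4e^{VT}\max_{t\in J_T}\|g(t)\|_s .
\]
As $\int_0^te^{-\gamma(t-r)}\dd r\leq1/\gamma$, the affine map $\Phi_{\alpha,0}$ is $\frac14$-Lipschitz for every $\alpha\in[0,1]$. Its fixed point $w_\alpha$ is linear in $\psi_0$, and $\|w_\alpha\|_*\leq\frac43e^{VT}\|\psi_0\|_s$.

(ii) Write $w=w_\alpha$ and $\Phi_n=\Phi_{\alpha_n,\beta_n}$, and let $B=\{v:\|v-w\|_*\leq1\}$. The elements of $B$ take their values in a fixed bounded subset of $H^s$. Hence, on $B$, both the norm and the Lipschitz constant of $\Phi_n-\Phi_{\alpha_n,0}$ are $O(\|\beta_n\|_{L^1})$. Moreover, $\Phi_{\alpha_n,0}(w)\to\Phi_{\alpha,0}(w)=w$, because $(t,f)\mapsto S(t)f$ is uniformly continuous on the compact set $J_T\times\bigl(\{\psi_0\}\cup(gw)(J_T)\bigr)$. Therefore
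\[
\eta_n:=\|\Phi_n(w)-w\|_*\to0 .
\]
For large $n$, the map $\Phi_n$ is $\frac12$-Lipschitz on $B$ and $\eta_n\leq\frac12$. It is then a contraction of $B$ into itself, and its fixed point satisfies $\|v_n-w\|_*\leq2\eta_n$.
\end{proof}

\subsection{Small-time limit for the linear semigroup}

\begin{proposition}\label{prop:gauss}
For $\varphi\in C^\infty(\TT^d;\R)$, $z\in\CC$ and $f\in H^s$,
\[
e^{z\varphi/\delta}S(\delta^2)e^{-z\varphi/\delta}f\to e^{az^2|\nabla\varphi|^2}f\quad\text{in $H^s$ as }\delta\to0^+ .
\]
\end{proposition}

\begin{proof}
Let $G(y)=(4\pi a)^{-d/2}e^{-|y|^2/(4a)}$, with the principal branch of the power. Since $\re(1/a)>0$, the function $|G|$ has Gaussian decay, and the standard Gaussian integral reads
\begin{equation}\label{gaussian}
\int_{\R^d}G(y)e^{\zeta\langle y,\xi\rangle}\dd y=e^{a\zeta^2|\xi|^2},\qquad \zeta\in\CC,\ \xi\in\R^d .
\end{equation}
Taking $\zeta=-i\delta$ and comparing Fourier coefficients, we get
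\[
S(\delta^2)f=e^{V\delta^2}\int_{\R^d}G(y)f(\cdot-\delta y)\dd y,
\]
a Bochner integral in $H^s$. Consequently,
\begin{equation}\label{conj}
e^{z\varphi/\delta}S(\delta^2)e^{-z\varphi/\delta}f=e^{V\delta^2}\int_{\R^d}G(y)\,e^{zD_{\delta,y}}f(\cdot-\delta y)\dd y,
\end{equation}
where
\[
D_{\delta,y}=\frac{\varphi-\varphi(\cdot-\delta y)}{\delta}=\int_0^1\langle y,\nabla\varphi(\cdot-r\delta y)\rangle\dd r .
\]
The last expression shows that $\|D_{\delta,y}\|_s\leq C_\varphi|y|$ for all $\delta>0$, and that $D_{\delta,y}\to\langle y,\nabla\varphi\rangle$ in $H^s$ for each $y$. The $H^s$ norm of the integrand in \eqref{conj} is thus at most $|G(y)|e^{C_\varphi|z||y|}\|f\|_s$, which is integrable. By dominated convergence, \eqref{conj} tends in $H^s$ to
\[
\int_{\R^d}G(y)e^{z\langle y,\nabla\varphi\rangle}f\dd y .
\]
By \eqref{gaussian}, the value of this function at $x$ is $e^{az^2|\nabla\varphi(x)|^2}f(x)$.
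\end{proof}

\section{Small-time approximate controllability}\label{sec:control}

We express saturation as a closure property.

\begin{definition}\label{def:sat}
A set $\cC\subset H^s_\R$ is \emph{stable} if it is closed, $\cC+\cC\subset\cC$, and $|\nabla\varphi|^2\in\cC$ for every smooth $\varphi$ with $\R\varphi\subset\cC$. The space $\cH$ is \emph{saturating} if $H^s_\R$ is the only stable set containing it.
\end{definition}

\begin{remark}
The saturation condition of \cite{ZZ}, which comes from \cite{DN}, implies this one. There $s$ is an integer, $\cH_0=\cH$, and $\cH_{j+1}$ is the largest vector space made of functions $\theta_0+\sum_{m=1}^n|\nabla\theta_m|^2$ with $\theta_0,\dots,\theta_n\in\cH_j$. The union of the $\cH_j$ is assumed to be dense in $C^{s+2}(\TT^d;\R)$, so it is dense in $H^s_\R$. A stable set containing $\cH$ contains each $\cH_j$ by induction, and therefore equals $H^s_\R$.
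\end{remark}

\subsection{Reduction to the linear equation}

For $h\in C^\infty(J_T;\cH)$, let $U_T(h)$ be the operator $\psi_0\mapsto w(T)$ of the linear problem
\begin{equation}\label{linear}
\partial_tw=Lw+ch(t)w,\qquad w(0)=\psi_0 .
\end{equation}
It is bounded on $H^s$ by Proposition~\ref{prop:wp}(i).

\begin{proposition}\label{prop:reduce}
Suppose that $\mathbf 1\in\cH$. Let $R\in\R$, $T>0$, $\psi_0\in H^s$ and $h\in C^\infty(J_T;\cH)$. For every large integer $\lambda$, problem \eqref{cgl} with the smooth control
\[
\langle u(t),Q\rangle=h(t)+\lambda(2t-T)\mathbf 1
\]
has a unique solution $\psi_\lambda$ on $J_T$, and $\psi_\lambda(T)\to U_T(h)\psi_0$ in $H^s$ as $\lambda\to\infty$.
\end{proposition}

\begin{proof}
Put $\rho(t)=e^{-c\lambda t(T-t)}$. Then
\[
\rho(0)=\rho(T)=1,\qquad \rho'=c\lambda(2t-T)\rho,\qquad N(\rho v)=|\rho|^{2\sigma}\rho N(v).
\]
Since $\re c=1$, it follows that $\psi=\rho v$ solves \eqref{cgl} if and only if
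\[
\partial_tv=Lv+ch(t)v+e^{-2\sigma\lambda t(T-t)}N(v),\qquad v(0)=\psi_0 .
\]
The coefficient of $N(v)$ tends to $0$ in $L^1(J_T)$, and $\psi(T)=v(T)$. Proposition~\ref{prop:wp} with $\alpha_n=1$ and $g=ch$ gives the result.
\end{proof}

\subsection{Controllability for saturating fields}

\begin{theorem}\label{thm:general}
The conclusion of Theorem~\ref{thm:main} remains true if \eqref{hyp} is replaced by the assumption that $\cH$ is saturating and contains $\mathbf 1$.
\end{theorem}

\begin{proof}
Here $R=-\nu$, so $c=\bar a$. For $\tau>0$, let $\cU_\tau$ be the closure of
\[
\bigl\{U_T(h)\ \big|\ 0<T<\tau,\ h\in C_c^\infty((0,T);\cH)\bigr\}
\]
in the space of bounded operators on $H^s$, with the strong operator topology. A concatenation of two smooth compactly supported controls is again smooth and compactly supported. Composition of operators is strongly continuous in each factor separately. Passing to the closure in one factor and then in the other, we obtain
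\begin{equation}\label{semigroup}
\cU_\tau\,\cU_{\tau'}\subset\cU_{\tau+\tau'} .
\end{equation}
Define
\[
\cC=\{\theta\in H^s_\R\mid e^{c\theta}\in\cU_\tau\text{ for every }\tau>0\}.
\]

\noindent\textbf{Step 1. $\cC$ contains $\cH$.} Let $\theta\in\cH$, and fix $\chi\in C_c^\infty((0,1);\R)$ with integral $1$. For $0<\delta\leq1$, let $w$ solve \eqref{linear} on $J_\delta$ with the control $h_\delta(t)=\delta^{-1}\chi(t/\delta)\theta$. Then $v(t)=w(\delta t)$ solves
\[
\partial_tv=\delta Lv+c\chi(t)\theta v\quad\text{on }J_1,\qquad v(0)=\psi_0 .
\]
For $\delta=0$, the solution of this equation equals $e^{c\theta}\psi_0$ at $t=1$. Proposition~\ref{prop:wp}(ii) with $\beta_n=0$ therefore gives $U_\delta(h_\delta)\psi_0\to e^{c\theta}\psi_0$ as $\delta\to0^+$, for every $\psi_0\in H^s$. Hence $\theta\in\cC$.

\smallskip
\noindent\textbf{Step 2. $\cC$ is stable.} It is closed because $\theta\mapsto e^{c\theta}$ is continuous, and $\cC+\cC\subset\cC$ by \eqref{semigroup}. Let $\varphi$ be smooth with $\R\varphi\subset\cC$, let $\tau>0$, and put $z=c/|a|$. If $0<\delta^2<\tau/3$, then $e^{\pm z\varphi/\delta}$ and $S(\delta^2)=U_{\delta^2}(0)$ belong to $\cU_{\tau/3}$. So
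\[
e^{z\varphi/\delta}S(\delta^2)e^{-z\varphi/\delta}\in\cU_\tau .
\]
Since $az^2=a\bar a^2/|a|^2=c$, Proposition~\ref{prop:gauss} shows that $e^{c|\nabla\varphi|^2}\in\cU_\tau$. Thus $|\nabla\varphi|^2\in\cC$.

\smallskip
\noindent\textbf{Step 3. Conclusion.} By saturation, $\cC=H^s_\R$. Given $\psi_0$, $\theta$, $\varepsilon$ and $\mathcal T$, there are therefore $T\in(0,\mathcal T)$ and a smooth control $h$ such that $\|U_T(h)\psi_0-e^{c\theta}\psi_0\|_s<\varepsilon$. With $T$ and $h$ now fixed, Proposition~\ref{prop:reduce} gives $\|\psi_\lambda(T)-e^{c\theta}\psi_0\|_s<\varepsilon$ for large $\lambda$.
\end{proof}

\subsection{Proofs of Theorems~\ref{thm:null} and \ref{thm:main}}

It remains to verify saturation. For the set $K$ this is known from \cite[Proposition~2.6]{DN}; here is a direct proof.

\begin{proposition}\label{prop:sat}
If \eqref{hyp} holds, then $\cH$ is saturating.
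\end{proposition}

\begin{proof}
Let $\cC\supset\cH$ be stable. Put
\[
E_k=\{\re(ze^{i\langle k,x\rangle})\mid z\in\CC\},\qquad \Lambda=\{k\in\Z^d\mid E_k\subset\cC\}.
\]
Then $\Lambda=-\Lambda$ and $K\subset\Lambda$. Let $k,l\in\Lambda$, $z\in\CC$ and $f=ze^{i\langle k,x\rangle}+e^{i\langle l,x\rangle}$. Both $\re f$ and $\im f$ lie in the vector space $E_k+E_l\subset\cC$. Hence $\cC$ contains
\[
|\nabla\re f|^2+|\nabla\im f|^2=|z|^2|k|^2+|l|^2+2\langle k,l\rangle\re\bigl(ze^{i\langle k-l,x\rangle}\bigr).
\]
As $\cC$ contains all real constants, it contains the last term. Since $z$ is arbitrary and $l$ may be replaced by $-l$,
\begin{equation}\label{rule}
k,l\in\Lambda,\quad\langle k,l\rangle\neq0\quad\Longrightarrow\quad k\pm l\in\Lambda .
\end{equation}

We use \eqref{rule} in three ways, each time with a positive scalar product. Subtracting $e_1,\dots,e_{d-1}$ in turn from $(1,\dots,1)$ shows that $e_d\in\Lambda$. Adding the vectors $e_j$ repeatedly to $(1,\dots,1)$ shows that $\Lambda$ contains every integer vector with positive coordinates. Finally, each element of $\Z^d$ is a difference of two such vectors, so $\Lambda=\Z^d$.

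Thus $\cC$ contains all real trigonometric polynomials. Being closed, it equals $H^s_\R$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:null}]
For the constant control $h=-M\mathbf 1$ we have $U_T(h)=e^{-cMT}S(T)$. Hence $\|U_T(h)\psi_0\|_s\leq e^{(V-M)T}\|\psi_0\|_s<\varepsilon$ for large $M$. Fix such an $M$ and apply Proposition~\ref{prop:reduce}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Combine Theorem~\ref{thm:general} with Proposition~\ref{prop:sat}.
\end{proof}

\section{Concluding comments}\label{sec:end}

\subsection{Role of the nonlinearity}

Only two properties of $N$ were used: it is Lipschitz on bounded subsets of $H^s$, and $N(\rho v)=|\rho|^{2\sigma}\rho N(v)$ for $\rho\in\CC$. The coefficient $-(1+i\mu)$ may therefore be replaced by any complex number. Global existence for the uncontrolled equation plays no role, because Proposition~\ref{prop:reduce} constructs the controlled solution on all of $J_T$.

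\subsection{Limits of the method}

Proposition~\ref{prop:reduce} needs $\re c\neq0$, and the domination in Proposition~\ref{prop:gauss} needs $\re a>0$. Neither holds for the Schr\"odinger equation with real control potentials, so the argument does not replace that of \cite{DN}. As in \cite{ZZ}, the time $T$ in Theorem~\ref{thm:main} is small but not prescribed, and no bound on the size of the control is obtained.

\end{document}
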